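\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{O-RAMPAGE: Randomized Midpoints and the Query Complexity of Proximal Correlated Equilibria}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
RAMPAGE removes the discretization bias of Extragradient by evaluating the operator at a random point of a segment, but its known rates are those of Extragradient. We show that, without monotonicity, this idea changes the oracle complexity. The task is to compute an $\eps$-proximal correlated equilibrium of a smooth game, which gradient descent does with $\mathcal{O}(\eps^{-2})$ gradient queries. For deviations generated by weakly convex functions, we give an uncoupled randomized midpoint method, O-RAMPAGE, that uses $\mathcal{O}(\eps^{-5/3})$ queries on arbitrary compact convex action sets. We then prove that, up to logarithmic factors, every deterministic algorithm needs $\eps^{-2}$ queries and every randomized algorithm needs $\eps^{-5/3}$, already in two-player convex games. Thus both exponents are exact. In two-player convex games the separation persists for all proximal deviations, including discontinuous ones, where a stratified variant uses $\mathcal{O}(\eps^{-11/6})$ queries. Both methods return a distribution over the segments they traverse. Averaging the queried points cannot achieve either rate: every learning rule has proximal regret $\widetilde\Omega(\sqrt T)$ in self-play in some smooth convex game.
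\end{abstract}

\section{Introduction}
Consider a game in which player $i\in\{1,\dots,n\}$ chooses $\theta^i$ in a convex set $\X_i$ and pays $\ell^i(\theta)$. Its first-order equilibria solve the Variational Inequality (VI) for the operator $F=(F^1,\dots,F^n)$, where $F^i=\nabla_{\theta^i}\ell^i$. If $F$ is not monotone, approximating a solution can take exponentially many queries \cite{hpv}, even in min-max problems \cite{bcch}. A tractable alternative is to find a \emph{distribution} $\sigma$ with
\begin{equation}\label{eq:intro}
\E_{\theta\sim\sigma}\langle F^i(\theta),\theta^i-\phi(\theta^i)\rangle\le\eps
\end{equation}
for every player $i$ and every map $\phi:\X_i\to\X_i$ in a prescribed class of deviations. In convex games, constant maps lead to coarse correlated equilibria. Proximal maps lead to the stronger \emph{proximal correlated equilibria} (PCE) of Cai, Daskalakis, Luo, Wei and Zheng \cite{cai}. Projected gradient descent reaches an $\eps$-PCE in $\mathcal{O}(\eps^{-2})$ steps, independently of the dimension \cite{cai}.

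\subsection{Motivation}
Luo, Sahin, Upadhyay, Sharif and Hashemi \cite{rampage} regard Extragradient (EG) as a biased quadrature rule for a line integral of $F$. Their method, RAMPAGE, samples the line instead. Their experiments on non-monotone, high-frequency fields favor randomization, whereas their theorems recover rates that EG also attains. This leaves open the question behind their proposal: \emph{can removing the discretization bias give a rate that no deterministic method achieves?}

\medskip\noindent\textbf{Where the Bias Enters:}
Problem \eqref{eq:intro} is a natural place to ask, because it is meaningful for every Lipschitz field. The displacement of a proximal map is the gradient of a potential $M$. Ignoring constraints and expanding formally, a gradient step $x_{t+1}=x_t-\eta g_t$ gives
\[
\langle g_t,\nabla M(x_t)\rangle\approx\frac{M(x_t)-M(x_{t+1})}{\eta}+\frac{\eta}{2}\nabla^2M(x_t)[g_t,g_t].
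\]
The average over $T$ steps is of order $1/(\eta T)+\eta$, which is at best $T^{-1/2}$. The implicit step that EG approximates reverses the sign of the last term. This helps when $M$ is convex, and for proximal maps of convex functions optimistic gradient descent indeed attains $T^{-3/4}$ \cite{cai}. For nonconvex $M$, neither sign helps. To our knowledge, no dimension-free rate better than $T^{-1/2}$ was known in that case.

\subsection{Proposed Idea}
We make the segment $[x_t,x_{t+1}]$ the player's mixed strategy. The average of $\langle\nabla M,x_t-x_{t+1}\rangle$ over this segment is exactly $M(x_t)-M(x_{t+1})$, so the Hessian term disappears for all potentials at once. In exchange, the step must match the average of $F$ over the segment, which is the kind of line integral studied in \cite{rampage}.

A deterministic evaluation misses this average by $\mathcal{O}(\eta)$, and the errors of successive steps can all point the same way. A uniformly random evaluation has an error of the same size but of mean zero. A Lipschitz deviation changes appreciably only once in $1/\eta$ steps. Even if it is chosen in hindsight, it therefore sees only averages of about $1/\eta$ errors, which have size $\eta^{3/2}$. Balancing $1/(\eta T)$ against $\eta^{3/2}$ gives the rate $T^{-3/5}$. Most of the paper is devoted to showing that this reasoning describes the true complexity.

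\subsection{Theoretical Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{Faster Randomized Methods:} O-RAMPAGE solves \eqref{eq:intro} for weakly convex proximal deviations with $\mathcal{O}(\eps^{-5/3})$ queries. It applies to every Lipschitz operator, including those of nonconvex-nonconcave min-max games (Theorem \ref{thm:upper}). In two-player convex games, $\mathcal{O}(\eps^{-11/6})$ queries suffice for all proximal deviations (Theorem \ref{thm:strat}).
\item \textbf{Matching Lower Bounds:} Deterministic algorithms need $\widetilde\Omega(\eps^{-2})$ queries and randomized algorithms need $\widetilde\Omega(\eps^{-5/3})$. The bounds hold for centralized algorithms with unlimited computation and arbitrary output distributions (Theorem \ref{thm:lower}).
\item \textbf{No Fast Rates for Realized Play:} The $\sqrt T$ proximal regret of gradient descent is optimal up to logarithms, even when both players of a smooth convex game follow a rule of our choice (Corollary \ref{cor:regret}).
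\end{itemize}

\begin{center}
\begin{tabular}{lcc}
\toprule
Two-player convex games, proximal maps of & Deterministic & Randomized\\
\midrule
$\rho$-weakly convex functions, fixed $\rho\in(0,1)$ & $\widetilde\Theta(\eps^{-2})$ & $\widetilde\Theta(\eps^{-5/3})$\\
all lower semicontinuous functions & $\widetilde\Theta(\eps^{-2})$ & $\widetilde\Omega(\eps^{-5/3})$, \ $\mathcal{O}(\eps^{-11/6})$\\
\bottomrule
\end{tabular}
\end{center}
The deterministic upper bounds in the table are from \cite{cai}. The other bounds are proved here.

\section{Preliminaries and Problem Formulation}
Unmarked norms are Euclidean, $\Pi$ denotes projection, and $t_+=\max\{t,0\}$. Tildes on asymptotic symbols hide logarithmic factors. Earlier work is reviewed in Appendix \ref{app:related}.

\begin{assumption}\label{ass}
Each $\X_i$ is compact and convex, with diameter at most $1$. For some $L\ge1$, all $i$, and all $\theta,\vartheta\in\prod_j\X_j$,
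\[
\|F^i(\theta)\|\le1,\qquad\|F^i(\theta)-F^i(\vartheta)\|\le L\max_j\|\theta^j-\vartheta^j\|.
\]
\end{assumption}
The two unit bounds are normalizations. The game is \emph{convex} if each $\ell^i$ is continuously differentiable and is convex in $\theta^i$. Up to scaling, these are the smooth convex games of \cite{cai}. Their operators need not be monotone.

\medskip\noindent\textbf{Deviations:}
Let $\X$ be the action set of one player. A deviation is a Borel map $\phi:\X\to\X$, and its displacement is $\Delta(x)=x-\phi(x)$. We use three families.
\begin{itemize}[leftmargin=*]
\item $\mathcal P$ consists of the \emph{proximal} maps $\phi(x)\in\arg\min_{p\in\X}\{f(p)+\frac12\|p-x\|^2\}$, with $f$ proper and lower semicontinuous. For $\rho\in(0,1)$, the subclass $\mathcal P_\rho$ requires $f$ to be $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex.
\item $\mathcal E$ consists of the \emph{exact} maps, for which some $M:\X\to\R$ satisfies
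\begin{equation}\label{eq:exact}
M(x')-M(x)=\int_0^1\langle\Delta(x+s(x'-x)),x'-x\rangle\,ds\qquad\text{for all }x,x'\in\X.
\end{equation}
The subclass $\mathcal E_\beta$ requires $\Delta$ to be $\beta$-Lipschitz.
\item $\mathcal S_\rho$ consists of the deviations $\phi(x)=x+\nabla h(x)$, where $h$ is defined on the whole ambient space and $\nabla h$ is $\rho$-Lipschitz.
\end{itemize}
The following relations are essentially known \cite{ahunbay,cai,sfj}. Appendix \ref{app:prop} contains a short proof.
\begin{proposition}\label{prop}
For $\rho\in(0,1)$, we have $\mathcal S_\rho\subseteq\mathcal P_\rho\subseteq\mathcal E_{2/(1-\rho)}$ and $\mathcal P_\rho\subseteq\mathcal P\subseteq\mathcal E$.
\end{proposition}

\noindent\textbf{Equilibria:}
For a class $\Phi$ and a distribution $\sigma$ on $\prod_j\X_j$, define
\[
\Gap^i_\Phi(\sigma)=\sup_{\phi\in\Phi}\E_\sigma\langle F^i(\theta),\theta^i-\phi(\theta^i)\rangle,\qquad
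\Gain^i_\Phi(\sigma)=\sup_{\phi\in\Phi}\E_\sigma\big[\ell^i(\theta)-\ell^i(\phi(\theta^i),\theta^{-i})\big].
\]
We call $\sigma$ an \emph{$\eps$-equilibrium for $\Phi$} if $\Gain^i_\Phi(\sigma)\le\eps$ for all $i$. In a convex game, $\Gain\le\Gap$. The name PCE refers to $\Phi=\mathcal P$ in \cite{cai} and to weakly convex proximal maps in \cite{sfj}. We treat both.

\medskip\noindent\textbf{Oracle Model:}
An algorithm knows the action sets, makes adaptive queries at feasible profiles, and outputs a distribution. Our methods use only $F(\theta)$. In the lower bounds, a query may also return the losses and all their partial derivatives at $\theta$. A run succeeds if the distribution it outputs is an $\eps$-equilibrium. Under Assumption \ref{ass}, the empirical distribution of $T$ steps of projected gradient descent with step size $T^{-1/2}$ has $\Gap^i_{\mathcal P}\le T^{-1/2}$ \cite[Theorem 1]{cai}.

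\section{O-RAMPAGE and Its Analyses}
Each player starts at any $\theta^i_1\in\X_i$ with $g^i_0=g^i_{-1}=0$. In round $t=1,\dots,T$, it draws $u^i_t\sim\mathrm{Unif}([0,1])$ and performs the optimistic update
\begin{equation}\label{eq:orampage}\tag{O-RAMPAGE}
\begin{aligned}
\theta^i_{t+1}&=\Pi_{\X_i}\big(\theta^i_t-\eta(2g^i_{t-1}-g^i_{t-2})\big),\\
y^i_t&=\theta^i_t+u^i_t(\theta^i_{t+1}-\theta^i_t),\qquad g^i_t=F^i(y_t).
\end{aligned}
\end{equation}
The vector $(u^1_t,\dots,u^n_t)$ is independent of the past. Its entries may be independent, so the players need no shared randomness. Let $\sigma_t$ be the conditional law of $y_t$ given the past, which is determined by the segment endpoints. The output is $\bar\sigma_T=\frac1T\sum_{t=1}^T\sigma_t$. Each round uses one query.

Here the sampled segment is the step itself, which corresponds to the integration scale $c=1$ in \cite{rampage}. The random variable does not enter the projection, so the estimate remains unbiased under constraints.

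\subsection{Non-Monotone Variational Inequalities}
\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold and run \eqref{eq:orampage} with $\eta=(LT)^{-2/5}$. For every $\beta\ge1$ and every player $i$,
\[
\E\big[\Gap^i_{\mathcal E_\beta}(\bar\sigma_T)\big]\le140\,\beta L^{2/5}\,T^{-3/5}.
\]
With probability at least $1-\delta$, the gaps of all players are at most $\sqrt{\log(2nT/\delta)}$ times this bound.
\end{theorem}
The proof is in Appendix \ref{app:upper}. The supremum over deviations is inside the expectation, and no convexity of the losses is assumed. For fixed $n$, $L$ and $\rho$, Proposition \ref{prop} and Markov's inequality show that $\mathcal{O}(\eps^{-5/3})$ queries give an $\eps$-equilibrium for $\mathcal P_\rho$ in a convex game, with probability at least $0.9$.

\begin{remark}\label{rem:atoms}
If the players share $u_t$, then $\bar\sigma_T$ lives on a polygonal path. Replacing each segment by $k$ equally spaced points changes the gap by at most $3\eta(L+\beta)/k$. This gives an equilibrium with $\mathcal{O}(\eps^{-2})$ atoms at no further query cost.
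\end{remark}

\subsection{Arbitrary Proximal Deviations and S-RAMPAGE}
A discontinuous deviation can react to the error of every step separately. With two players, we can instead reduce each error by stratified sampling. Write $\theta=(x,y)$ and draw independent $u_{t,j}\sim\mathrm{Unif}([\frac{j-1}k,\frac jk])$ for $j=1,\dots,k$. Set
\begin{equation}\label{eq:srampage}\tag{S-RAMPAGE}
\begin{aligned}
(\tilde x_t,\tilde y_t)&=\Pi\big(\theta_t-\eta F(\theta_t)\big),\\
m^1_t&=\frac1k\sum_{j=1}^kF^1\big(x_t,\;y_t+u_{t,j}(\tilde y_t-y_t)\big),\\
m^2_t&=\frac1k\sum_{j=1}^kF^2\big(x_t+u_{t,j}(\tilde x_t-x_t),\;y_t\big),\\
\theta_{t+1}&=\Pi(\theta_t-\eta m_t).
\end{aligned}
\end{equation}
Now $\sigma_t$ is the product of the uniform laws on $[x_t,x_{t+1}]$ and $[y_t,y_{t+1}]$, and again $\bar\sigma_T=\frac1T\sum_t\sigma_t$.

\begin{theorem}\label{thm:strat}
In a two-player convex game satisfying Assumption \ref{ass}, \eqref{eq:srampage} with $0<\eta\le1$ satisfies
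\[
\E\big[\Gain^i_{\mathcal E}(\bar\sigma_T)\big]\le\frac2{\eta T}+3L^2\eta^2+\frac{L\eta}{k^{3/2}},\qquad i=1,2.
\]
For $\eps\le1$, the choice $\eta=\sqrt\eps/L$, $k=\lceil\eps^{-1/3}\rceil$, $T=\lceil L\eps^{-3/2}\rceil$ makes this at most $6\eps$ and uses $\mathcal{O}(L\eps^{-11/6})$ queries.
\end{theorem}
The proof is in Appendix \ref{app:strat}. Since $\mathcal P\subseteq\mathcal E$, the theorem covers PCE in the full sense of \cite{cai}.

\subsection{Lower Bounds}
The lower bounds concern actual losses and the smallest deviation class. They therefore also hold for $\Gap$, for $\mathcal P_\rho$, and for $\mathcal P$.

\begin{theorem}\label{thm:lower}
For each $\rho\in(0,1)$ there is a constant $C$ such that the following holds for all sufficiently small $\eps$. Suppose that an algorithm makes at most $T$ queries and outputs an $\eps$-equilibrium for $\mathcal S_\rho$ with probability at least $1/2$, in every two-player convex game of dimension at most $\eps^{-C}$ that satisfies Assumption \ref{ass} with $L=1$.
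\begin{enumerate}[label=\textup{(\alph*)}]
\item If the output is always supported on at most $T$ points, then $T\ge\eps^{-2}/\log^C(1/\eps)$.
\item If the algorithm is deterministic, then $T\ge\eps^{-2}/\log^C(1/\eps)$.
\item In every case, $T\ge\eps^{-5/3}/\log^C(1/\eps)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:lower}. We construct a game in which the players push each other along a hidden chain, whose end is out of reach. Every equilibrium that avoids the end must spread over about $1/\eps$ links (Lemma \ref{lem:spread}). It must also spread within the links, down to any resolution $\eta\gg\eps$ (Lemma \ref{lem:exposed}). Hence fewer than about $1/(\eps\eta)$ queries leave a constant fraction of its mass at distance $\eta$ from all of them. There we hide a high-frequency component of the operator, of amplitude $\eta$. It yields a gain of order $\eta$ against a deterministic algorithm and of order $\eta^{3/2}$ against a randomized one.

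\begin{corollary}\label{cor:regret}
Fix $\rho\in(0,1)$ and a large horizon $T$. For every learning rule with gradient feedback, possibly randomized and centralized, there is a two-player convex game satisfying Assumption \ref{ass} with $L=1$ in which, with probability at least $1/2$, the played profiles $\theta_1,\dots,\theta_T$ satisfy
\[
\max_i\sup_{\phi\in\mathcal P_\rho}\sum_{t=1}^T\big[\ell^i(\theta_t)-\ell^i(\phi(\theta^i_t),\theta^{-i}_t)\big]=\widetilde\Omega(\sqrt T).
\]
\end{corollary}
This is part (a) applied to the empirical distribution, with $\eps=T^{-1/2}/\log^CT$. In contrast, Theorem \ref{thm:upper} says that the mixed strategies $\sigma_t$ of O-RAMPAGE have expected regret $\mathcal{O}(T^{2/5})$. Parts (a) and (b) show that the improvement needs both randomization and an output that extends beyond the queried points.

\section{Conclusion}
For weakly convex proximal deviations, the query exponent of equilibrium computation is $2$ for deterministic algorithms and $5/3$ for randomized ones, and a randomized midpoint method is optimal. The discretization bias discussed in \cite{rampage} is thus an obstacle for all deterministic methods. Our lower bounds lose logarithmic factors and use general-sum games of dimension polynomial in $1/\eps$. We do not know whether they hold for nonconvex-nonconcave zero-sum games. For arbitrary proximal deviations in two-player convex games, we have located the randomized exponent only within $[5/3,11/6]$.

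\appendix
\section{Related Work}\label{app:related}
\noindent\textbf{Equilibria Reached by Gradient Dynamics:}
Guarantees for gradient descent against action-dependent deviations were developed in \cite{cai24,ahunbay,semicoarse,cai,sfj}, and \eqref{eq:intro} is an expected VI in the sense of \cite{evi}. The closest results are the $\mathcal{O}(\sqrt T)$ bounds on proximal regret \cite{cai} and exact-form regret \cite{sfj}. The idea of telescoping the potential of a deviation comes from this line of work. Optimism often improves regret in self-play \cite{sals}, and it gives $\mathcal{O}(T^{1/4})$ for proximal maps of convex functions \cite{cai}. Corollary \ref{cor:regret} shows that this improvement does not extend to any fixed $\rho>0$.

\medskip\noindent\textbf{Randomized Integration:}
With $k$ evaluations, a Lipschitz function of one variable can be integrated with error of order $k^{-1}$ deterministically and $k^{-3/2}$ with randomization, and both orders are optimal \cite{bakhvalov}. The same gain holds for initial value problems \cite{hm}, and randomized midpoints are used in sampling \cite{sl}. Our hidden perturbations adapt the bump functions of such lower bounds. Evaluating a gradient at a random point of the step, so that increments of the objective telescope in expectation, is central to \cite{cmo}. Here the potential is unknown, and the guarantee is uniform over potentials. O-RAMPAGE combines the sampling idea of \cite{rampage} with the optimistic update of \cite{popov,mt}.

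\medskip\noindent\textbf{Query Lower Bounds:}
Randomization is known to help for correlated equilibria of many-player finite games with payoff queries \cite{hn}, and for some stationarity problems \cite{cbs,jordan}. Our setting has two players and exact Lipschitz gradients. Revealing one hidden coordinate per query is a standard device \cite{ny,cdhs}. The dyadic intervals below are those of the binary indexed tree \cite{fenwick}, and trees also underlie lower bounds for swap regret \cite{swap}. The new ingredient is a convex game whose accessible equilibria must spread along a long path, although the deviations see only one player's action.

\section{Proofs of the Upper Bounds}
\subsection{Proof of Proposition \ref{prop}}\label{app:prop}
\begin{proof}
Let $\phi\in\mathcal P$ and $M(x)=\min_{p\in\X}\{f(p)+\frac12\|p-x\|^2\}$. Using $p=\phi(x)$ in the definition of $M(x')$ gives
\[
M(x')\le M(x)+\langle\Delta(x),x'-x\rangle+\tfrac12\|x'-x\|^2.
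\]
Thus $M$ is Lipschitz. Wherever its restriction to a segment is differentiable, the derivative is the integrand of \eqref{eq:exact}. Hence $\phi\in\mathcal E$. If $f$ is $\rho$-weakly convex, the objective is $(1-\rho)$-strongly convex. Then $\phi$ is $\frac1{1-\rho}$-Lipschitz and $\Delta$ is $\frac2{1-\rho}$-Lipschitz.

Now let $\phi=\mathrm{id}+\nabla h\in\mathcal S_\rho$. The function $g=\frac12\|\cdot\|^2+h$ is $(1-\rho)$-strongly convex and $(1+\rho)$-smooth. Its conjugate $g^*$ is finite and $\frac1{1+\rho}$-strongly convex, so $f=g^*-\frac12\|\cdot\|^2$ is $\rho$-weakly convex. The unconstrained minimizer of $f(p)+\frac12\|p-x\|^2$ is $\nabla g(x)=\phi(x)$, which lies in $\X$. Hence $\phi\in\mathcal P_\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We first show that the constraints cost little along a slowly turning path.
\begin{lemma}\label{lem:path}
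Let $\X$ be compact and convex with diameter at most $1$. Let $x_1\in\X$ and $x_{t+1}=\Pi_\X(x_t-\eta m_t)$, where $\|m_t\|\le G$ and $m_0=0$. For $\phi\in\mathcal E$, let $\bar\Delta_t$ be the average of $\Delta$ over $[x_t,x_{t+1}]$. Then
\[
\sum_{t=1}^T\langle m_t,\bar\Delta_t\rangle\le\frac1\eta+\frac{\eta G}2\sum_{t=1}^T\|m_t-m_{t-1}\|.
\]
\end{lemma}
\begin{proof}
Put $d_t=x_{t+1}-x_t$ and $\nu_t=-d_t-\eta m_t$, with $d_0=\nu_0=0$. Then $\|d_t\|\le\eta G$, and $\nu_t$ lies in the normal cone of $\X$ at $x_{t+1}$. For $y=x_t+sd_t$, feasibility of $\phi(y)$ gives
\[
-\langle\nu_t,\Delta(y)\rangle=\langle\nu_t,\phi(y)-x_{t+1}\rangle+(1-s)\langle\nu_t,d_t\rangle\le(1-s)\langle\nu_t,d_t\rangle.
\]
Average over $s$, and use \eqref{eq:exact} and $\langle\nu_{t-1},d_t\rangle\le0$. This yields
\begin{align*}
\eta\langle m_t,\bar\Delta_t\rangle&\le M(x_t)-M(x_{t+1})+\tfrac12\langle\nu_t-\nu_{t-1},d_t\rangle\\
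&=M(x_t)-M(x_{t+1})-\tfrac12\langle d_t-d_{t-1},d_t\rangle-\tfrac\eta2\langle m_t-m_{t-1},d_t\rangle.
\end{align*}
We have $\sum_t\langle d_t-d_{t-1},d_t\rangle\ge\frac12\|d_T\|^2\ge0$. Also $M(x_1)-M(x_{T+1})\le1$ by \eqref{eq:exact}, since $\|\Delta\|\le1$. Sum over $t$ and divide by $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The claimed bound equals $140\beta/(\eta T)$ and the gap is at most $1$, so we may assume $\eta T\ge1$. Fix a player and drop its index. Put
\[
m_t=2g_{t-1}-g_{t-2},\qquad e_t=g_t-g_{t-1},\qquad\bar g_t=\E_{\sigma_t}F^i,\qquad\xi_t=\bar g_t-g_t.
\]
Every segment has length at most $3\eta$. Hence $\|\xi_t\|\le3L\eta$, and $\|e_t\|\le6L\eta$ for $t\ge2$. In particular $V:=\sum_{t\le T}\|e_t\|\le1+6L\eta T$. For $\phi\in\mathcal E_\beta$, we have $\|\bar\Delta_t\|\le1$ and $\|\bar\Delta_{t+1}-\bar\Delta_t\|\le3\beta\eta$. Decompose
\[
\E_{\sigma_t}\langle F^i,\Delta\rangle=\E_{\sigma_t}\langle F^i-\bar g_t,\Delta-\bar\Delta_t\rangle+\langle m_t,\bar\Delta_t\rangle+\langle e_t-e_{t-1},\bar\Delta_t\rangle+\langle\xi_t,\bar\Delta_t\rangle.
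\]
The first terms sum to at most $9\beta L\eta^2T$. Since $\sum_t\|m_t-m_{t-1}\|\le3V$, Lemma \ref{lem:path} bounds the sum of the second terms by $1/\eta+\frac92\eta V$. Summation by parts bounds the sum of the third terms by $2+3\beta\eta V$. As $\eta\le1$ and $LT=\eta^{-5/2}$, these three bounds total at most $65\beta/\eta$.

For the last terms, split time into consecutive blocks of length $b=\lceil1/\eta\rceil$, the last possibly shorter. There are at most $2\eta T$ blocks. Let $S_t$ be the partial sum of the $\xi$'s from the start of the block $B$ containing $t$. Summation by parts gives
\[
\sum_{t\in B}\langle\xi_t,\bar\Delta_t\rangle\le\big(1+3\beta\eta(b-1)\big)\max_{t\in B}\|S_t\|\le4\beta\max_{t\in B}\|S_t\|.
\]
The right side does not depend on $\phi$. The $\xi_t$ are martingale differences, so Doob's inequality gives $\E\max_{t\in B}\|S_t\|\le6L\eta\sqrt b\le6L\sqrt{2\eta}$. All blocks together contribute at most $68\beta L\eta^{3/2}T=68\beta/\eta$ in expectation. Dividing by $T$ proves the first claim.

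A martingale in Euclidean space with at most $b$ increments of norm at most $a$ satisfies $\PP(\max_t\|S_t\|\ge r)\le2e^{-r^2/(2ba^2)}$ \cite[Theorem 3.5]{pinelis}. A union bound over players and blocks replaces $68$ by $48\sqrt{\log(2nT/\delta)}$ and proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strat}}\label{app:strat}
\begin{proof}
We treat the first player. For both $i$ we have $\|m^i_t-F^i(\theta_t)\|\le L\eta$. Therefore $\|y_{t+1}-\tilde y_t\|\le L\eta^2$, and $\|m^1_t-m^1_{t-1}\|\le3L\eta$ for $t\ge2$. Define
\[
\bar\ell_t(x)=\int_0^1\ell^1\big(x,y_t+s(y_{t+1}-y_t)\big)\,ds,\qquad\bar g_t=\nabla\bar\ell_t(x_t).
\]
Given the past, $m^1_t$ has mean $\int_0^1F^1(x_t,y_t+s(\tilde y_t-y_t))\,ds$, which is always within $L^2\eta^2$ of $\bar g_t$. It is an average of $k$ independent terms, each within $L\eta/k$ of its mean. Hence
\[
\E\|\bar g_t-m^1_t\|\le L^2\eta^2+L\eta k^{-3/2}.
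\]
For $x\in[x_t,x_{t+1}]$, smoothness and convexity of $\bar\ell_t$, both applied at $x_t$, give
\[
\bar\ell_t(x)-\bar\ell_t(\phi(x))\le\langle\bar g_t,\Delta(x)\rangle+\tfrac L2\eta^2\le\langle m^1_t,\Delta(x)\rangle+\|\bar g_t-m^1_t\|+\tfrac L2\eta^2.
\]
Since $\sigma_t$ is a product measure, the average of the left side over the segment is the gain of $\phi$ under $\sigma_t$. By Lemma \ref{lem:path}, $\sum_t\langle m^1_t,\bar\Delta_t\rangle\le\frac1\eta+\frac\eta2(1+3L\eta T)$ for every $\phi\in\mathcal E$. Average over $t$, take the supremum over $\phi$, and then take expectations.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}
Fix $\rho\in(0,1)$ and let $\eps$ be small. In this appendix, ``equilibrium'' means $\eps$-equilibrium for $\mathcal S_\rho$. Set
\[
D=\lceil2\log_2(1/\eps)\rceil+1,\quad N=2^D-1,\quad\tau=\frac1{\sqrt N},\quad c=\frac1{50D^2},\quad R_0=\frac{4\sqrt D}c,\quad R=6R_0.
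\]
We may assume $T\le\eps^{-2}<N$. The symbols $\tO$ and $\widetilde\Omega$ hide polynomials in $D$ that depend only on $\rho$. They do not depend on the dimension $d$ or on the resolution $\eta$ introduced below.

It suffices to construct games whose diameters, gradients and Lipschitz constants are $\tO(1)$. Indeed, $\mathcal S_\rho$ is invariant under dilations of the action set, and rescaling such a game to satisfy Assumption \ref{ass} with $L=1$ changes $\eps$ by a factor $\tO(1)$.

Write $[N]=\{1,\dots,N\}$, and let $B_R$ be the centered ball of radius $R$ in $\R^N$. Let $\|h\|_*$ be the largest of $\sup|h|$, $\sup\|\nabla h\|$ and the Lipschitz constant of $\nabla h$, all taken on $B_R$.

\subsection{The Base Game}
Each player's action set is the centered ball of radius $R$ in $\R^d$. An injection $\iota:[N]\to[d]$, unknown to the algorithm, selects the \emph{chain coordinates}. We write $x,y\in B_R$ for the chain coordinates of the two players, and $w$ for the remaining coordinates of the first player.

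\medskip\noindent\textbf{Dyadic Intervals:}
For $u\in[N]$, let $I_u=\{u,\dots,u+2^a-1\}\subseteq[N]$, where $2^a$ is the largest power of two dividing $u$. We use two properties.
\begin{itemize}[leftmargin=*]
\item Each index lies in at most $D$ of these intervals, because intervals of equal length are disjoint.
\item For $k\in[N]$ there is a set $U_k$ of at most $D$ indices such that the $I_u$, $u\in U_k$, partition $\{k,\dots,N\}$. To obtain it, start at $u=k$ and repeatedly move to the first index after $I_u$. The length at least doubles each time.
\end{itemize}
Put $U_{N+1}=\emptyset$.

\medskip\noindent\textbf{Positions:}
Let $q(t)=(|t|-\tau)_+^2$ and $Q_I(x)=\sum_{u\in I}q(x_u)$. Write $Q_{\ge u}$ when $I=\{u,\dots,N\}$. Fix a smooth distribution function $s$ with $s(0)=0$ and $s(1)=1$, and draw a threshold $\vartheta$ from it. The \emph{position} of $x$ is the random index
\[
J(x)=\min\{u\in[N+1]:Q_{\ge u}(x)<\vartheta\}.
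\]
Its law is denoted by $\pi(x)$. Almost surely,
\begin{equation}\label{eq:J}
u\ge J(x)\ \Longrightarrow\ |x_u|\le2,\qquad\qquad Q_{\ge u}(x)\ge1\ \Longrightarrow\ J(x)>u.
\end{equation}

\begin{lemma}\label{lem:smooth}
As a map from $B_R$ to $\ell_1$, $\pi$ is continuously differentiable. Its derivative has norm $\mathcal{O}(R)$ and is $\mathcal{O}(R^2)$-Lipschitz. Consequently, for an absolute constant $C_1$, every function $H=\sum_j\pi_jH_j$ satisfies
\[
\|H\|_*\le C_1R^2\max_j\|H_j\|_*,\qquad\Big\|\nabla H-\sum_j\pi_j\nabla H_j\Big\|\le C_1R\max_j|H_j|\quad\text{on }B_R.
\]
\end{lemma}
\begin{proof}
By duality, it suffices to consider, for arbitrary $a_j\in[-1,1]$, the function
\[
\sum_ja_j\pi_j=a_1+\sum_{u=1}^N(a_{u+1}-a_u)\,s(Q_{\ge u}).
\]
Regard it as a function of $p=(q(x_v))_v\ge0$. Its first and second partial derivatives have the form $\sum_{u\le v}(a_{u+1}-a_u)s^{(r)}(Q_{\ge u})$ with $r=1,2$. Since $Q_{\ge u}$ is monotone in $u$, summation by parts bounds them by $2\sup|s^{(r)}|$ plus the total variation of $s^{(r)}$. These are absolute constants. Moreover $|q'(t)|\le2|t|$, the function $q'$ is $2$-Lipschitz, and $\|p(x)-p(x')\|_1\le2R\|x-x'\|$. The chain rule gives the bounds on $\pi$, and the product rule gives those on $H$.
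\end{proof}

\noindent\textbf{Losses:}
For $j\in[N+1]$, let $\mathcal B_j$ be the partition of $[N]$ into $\{1,\dots,j-1\}$ and the intervals $I_v$, $v\in U_j$. Define
\[
W_j(x)=\frac c2\sum_{I\in\mathcal B_j}\Big(\sqrt{Q_I(x)}-2\Big)_+^2,\qquad
\ell_j(x)=W_j(x)-\sum_{u:\,j\in I_u}x_u,\qquad
\ell(x,y)=\sum_j\pi_j(y)\,\ell_j(x).
\]
The first player pays $\ell(x,y)$ and the second pays $\ell(y,x)$. Thus an opponent at position $j$ pushes upward the coordinates $u$ with $j\in I_u$, and $W_j$ keeps the action bounded.

The number $\sqrt{Q_I(x)}$ is the distance from $x_I$ to the cube $[-\tau,\tau]^I$. So $W_j$ is $c/2$ times the squared distance to the convex set $\{x:Q_I(x)\le4\text{ for all }I\in\mathcal B_j\}$, whose points have norm at most $1+2\sqrt{D+1}$. It follows that $\ell_j$ is convex and $c$-smooth, and that
\begin{equation}\label{eq:W}
\partial_uW_j(x)=c_ux_u\ \text{ for some }c_u=c_u(j,x)\in[0,c],\qquad\|\nabla\ell_j(x)-cx\|\le2\sqrt D.
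\end{equation}
In particular $\|\nabla\ell_j\|\le27\sqrt D$ on $B_{R+1}$. By Lemma \ref{lem:smooth}, the base game is a convex game whose constants are $\tO(1)$.

The next lemma lets us ignore the boundary of the action set. By symmetry, it holds for both players.
\begin{lemma}\label{lem:test}
There is an absolute constant $c_0\in(0,1]$ such that every equilibrium of the base game satisfies $\PP(\|x\|>2R_0)\le\eps/(\rho R_0)$ and
\[
\E\big[\ell(x,y)-\ell(x+\nabla h(x),y)\big]\le2\eps\qquad\text{whenever }\|h\|_*\le c_0\rho.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:W}, the radial derivative of $\ell_j$ is at least $1$ where $\|x\|\ge R_0$. The deviation with potential $-\frac\rho2(\|x\|-R_0)_+^2$ therefore gains at least $\rho(\|x\|-R_0)_+$. This proves the first claim.

Fix a smooth cutoff $\chi:\R^N\to[0,1]$ with $\|\chi\|_*=\mathcal{O}(1)$, equal to $1$ for $\|x\|\le2R_0$ and to $0$ for $\|x\|\ge3R_0=R/2$. Choose $c_0$ so that $\|\chi h\|_*\le\rho$. The potential $\chi(x)h(x)-\frac\rho2\|w\|^2$ has a globally $\rho$-Lipschitz gradient. It generates the map $(x,w)\mapsto(x+e,(1-\rho)w)$, where $e=\nabla(\chi h)(x)$. If $\|x\|\ge R/2$, then $e=0$ and the image is feasible. Otherwise
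\begin{equation}\label{eq:feasible}
(x+e,(1-\rho)w)=(1-\rho)(x,w)+\rho\,(x+e/\rho,0)
\end{equation}
is a convex combination of feasible points, because $\|e\|\le\rho$. So the map belongs to $\mathcal S_\rho$ and gains at most $\eps$. Its gain agrees with the one in the statement when $\|x\|\le2R_0$, and differs from it by at most $54\rho\sqrt D$ elsewhere. The first claim bounds the expected difference by $54\sqrt D\,\eps/R_0\le\eps$.
\end{proof}

\subsection{Equilibria Spread over Many Links}
Given a distribution $\sigma$, draw $(x,y)\sim\sigma$, and then draw $J\sim\pi(x)$ and $J'\sim\pi(y)$ independently. An index $k$ is \emph{crossed} if $\min\{J,J'\}\le k\le\max\{J,J'\}$. We call $\sigma$ \emph{unfinished} if $\PP(\max\{J,J'\}=N+1)\le\eps$.

\begin{lemma}\label{lem:spread}
In an unfinished equilibrium of the base game, each $k\in[N]$ is crossed with probability $\tO(\eps)$.
\end{lemma}
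\begin{proof}
Let $k\in[N]$ have the largest crossing probability, and call that probability $p$. With $\kappa(t)=\min\{1,t_+\}$, define
\[
\varphi(t)=\int_{-\infty}^t\kappa(r+3)\,dr,\qquad\psi(t)=\int_0^t\kappa(-1-r)\,dr,\qquad\Gamma(t)=\int_0^t\kappa(6-r/D)\,dr,
\]
and
\[
h(x)=\Gamma\Big(\sum_{u\in U_k}\varphi(x_u)\Big)+\sum_{u\in U_k}\psi(x_u).
\]
Choose $\delta=\widetilde\Omega(1)$ with $\|\delta h\|_*\le c_0\rho$. Put $e=\delta\nabla h(x)$ and $a=\Gamma'(\sum_{u\in U_k}\varphi(x_u))\in[0,1]$. Then $\|e\|\le1$ and $e$ is supported on $U_k$. The definitions give three further facts.
\begin{itemize}[leftmargin=*]
\item For $u\in U_k$ we have $e_u\ge\delta a$, with equality if $x_u\ge-1$.
\item If $a>0$, then $\sum_{u\in U_k}(x_u)_+\le6D$, since $\varphi(t)\ge t_+$.
\item If $J\le k$, then $a=1$, by \eqref{eq:J} and $\varphi(2)\le5$.
\end{itemize}
By convexity and \eqref{eq:W}, for every $j$,
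\begin{equation}\label{eq:cost}
W_j(x+e)-W_j(x)\le\langle\nabla W_j(x+e),e\rangle\le c\sum_{u\in U_k}(x_u+e_u)_+\,e_u\le7cD\,\delta a.
\end{equation}
Here coordinates with $x_u<-1$ contribute nothing. We now bound $\ell_{J'}(x)-\ell_{J'}(x+e)$ in three cases.

\emph{Case $k\le J'\le N$.} Some $u\in U_k$ has $J'\in I_u$, so the linear term gains at least $\delta a$. The total gain is at least $(1-7cD)\delta a\ge0$.

\emph{Case $J'=N+1$.} The gain is at least $-7cD\delta$, and this case has probability at most $\eps$.

\emph{Case $J'<k$.} The linear term is unchanged. Since $\|e\|\le1$, so is $W_{J'}$, unless some block $I_v$ with $v\in U_{J'}$ meets $U_k$ and has $Q_{I_v}(x)\ge1$. For such a block, \eqref{eq:J} gives $J'\le v<J$. If $v\ge k$, then $k$ is crossed. If $v<k$, then $k\in I_v$ and $v$ is crossed. In both situations, one of the at most $D$ indices whose interval contains $k$ is crossed. This has probability at most $Dp$, and the cost is then at most $7cD\delta$ by \eqref{eq:cost}.

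Lemma \ref{lem:test} therefore gives
\[
\frac{2\eps}\delta\ge(1-7cD)\,\PP(J\le k\le J'\le N)-7cD\,(Dp+\eps).
\]
Add the same inequality for the second player. The two probabilities sum to at least $p-\eps$, so
\[
\frac{4\eps}\delta\ge(1-7cD)(p-\eps)-14cD(Dp+\eps)\ge\frac p2-2\eps.\qedhere
\]
\end{proof}

\subsection{Equilibria Cannot Stay Near Few Points}
Fix $\gamma=\widetilde\Omega(1)$, with $\gamma\le1$, so small that
\begin{equation}\label{eq:gamma}
13C_1RD\gamma\cdot27\sqrt D\le\tfrac1{50}.
\end{equation}
Given a finite set $Y\subset B_R$ and a resolution $\eta>0$, say that $x$ is \emph{exposed at $u$} if
\[
2\gamma<|x_u|\le2\qquad\text{and}\qquad|x_u-\hat y_u|>3\eta\ \text{ for all }\hat y\in Y.
\]
Let $\mathsf X$ be the event that $x$ is exposed at some $u$ with $J'\in I_u$. Let $\mathsf Y$ be the event that $y$ is exposed at some $u$ with $J\in I_u$.

\begin{lemma}\label{lem:exposed}
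There is $K=\tO(1)$, with $K>\max\{4/\gamma,4/\rho\}$, for which the following holds. If $K\eps\le\eta\le1/K$ and $|Y|\le1/(K\eps\eta)$, then every unfinished equilibrium of the base game has $\max\{\PP(\mathsf X),\PP(\mathsf Y)\}\ge1/4$.
\end{lemma}
\begin{proof}
Call $u$ \emph{heavy} if more than $\gamma/\eta$ points $\hat y\in Y$ have $|\hat y_u|\ge\gamma$. Each point has at most $R^2/\gamma^2$ such coordinates, so there are at most $|Y|R^2\eta/\gamma^3$ heavy indices. By Lemma \ref{lem:spread}, some heavy index is crossed with probability at most $\tO(1)/K$. We take $K$ large enough that this is at most $1/10$.

For heavy $u$, set $\Theta_u=0$. For every other $u$, set
\[
A_u=[-2\gamma,2\gamma]\cup\bigcup_{\hat y\in Y}[\hat y_u-3\eta,\hat y_u+3\eta],\qquad\Theta_u(t)=\int_0^t\Big(1-\frac{\dist(r,A_u)}\eta\Big)_+dr.
\]
Since $\eta\le\gamma/4$, points with $|\hat y_u|<\gamma$ add nothing to $[-2\gamma,2\gamma]$. The $\eta$-neighborhood of $A_u$ thus has measure at most $4\gamma+2\eta+8\gamma\le13\gamma$. Consequently $|\Theta_u|\le13\gamma$, while $\Theta_u'$ takes values in $[0,1]$, is $1/\eta$-Lipschitz, and equals $1$ on $A_u$.

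Let $H_j(x)=\sum_{u\in U_j}\Theta_u(x_u)$ and $H=\sum_j\pi_jH_j$. Lemma \ref{lem:smooth} gives
\[
\|H\|_*=\tO(1/\eta),\qquad\Big\|\nabla H-\sum_j\pi_j\nabla H_j\Big\|\le13C_1RD\gamma,\qquad\|\nabla H\|\le2\sqrt D.
\]
By \eqref{eq:J} and \eqref{eq:W},
\[
-\langle\nabla\ell_{J'}(x),\nabla H_J(x)\rangle\ge Z-2cD,\qquad\text{where }Z=\sum_{u\in U_J:\,J'\in I_u}\Theta_u'(x_u)\ge0.
\]
Choose $\delta=\widetilde\Omega(\eta)$, with $\delta\le1$, such that $\|\delta H\|_*\le c_0\rho$. Lemma \ref{lem:test}, the $c$-smoothness of $\ell(\cdot,y)$, and \eqref{eq:gamma} yield
\[
\frac{2\eps}\delta\ge-\E\langle\nabla_x\ell(x,y),\nabla H(x)\rangle-2cD\delta\ge\E Z-2cD-\frac1{50}-2cD\ge\E Z-\frac1{10}.
\]
The same holds for the corresponding variable $Z'$ of the second player. Since $\eta\ge K\eps$, a large enough $K$ gives $\E[Z+Z']\le3/10$.

Suppose that $J,J'\le N$, that no heavy index is crossed, and that neither $\mathsf X$ nor $\mathsf Y$ occurs. If $J\le J'$, there is $u\in U_J$ with $J'\in I_u$. This index is crossed, so it is not heavy. Also $|x_u|\le2$ by \eqref{eq:J}, and $x$ is not exposed at $u$. Hence $x_u\in A_u$ and $Z\ge1$. If $J'\le J$, then likewise $Z'\ge1$. The supposed event therefore has probability at most $3/10$. We conclude that
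\[
\PP(\mathsf X\cup\mathsf Y)\ge1-\tfrac3{10}-\tfrac1{10}-\eps\ge\tfrac12.\qedhere
\]
\end{proof}

\subsection{The End of the Chain Is Hidden}
\begin{lemma}\label{lem:hide}
Let $\iota$ be uniformly random and let $d$ be a sufficiently large polynomial in $1/\eps$. An algorithm that makes $T<N$ queries to the base game outputs an unfinished distribution with probability at least $0.9$.
\end{lemma}
\begin{proof}
Condition on the algorithm's random seed. Let $\mathcal G_t$ be the game obtained by replacing $q(x_u)$ and $q(y_u)$ by zero for all $u\ge t$. In $\mathcal G_t$ both positions are at most $t$, so its losses involve only $\iota(1),\dots,\iota(t)$.

Consider a simulated run in which query $t$ is answered by $\mathcal G_t$. We may draw $\iota(t)$ after query $t$ is made, and draw the remaining labels after the output is produced. Call query $t$ \emph{good} if $|x_u|,|y_u|<\tau$ for all $u\ge t$. In a neighborhood of a good query, $\mathcal G_t$ coincides with the base game. If all simulated queries are good, the true and simulated runs are therefore identical.

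A pair of actions has at most $2R^2N$ entries of modulus at least $\tau$, and each undrawn label is uniform on at least $d-N$ values. Thus some query fails to be good with probability at most $2R^2N^3/(d-N)$. By the same count, the simulated output gives expected mass at most $2R^2N/(d-N)$ to the set $\{\max\{|x_N|,|y_N|\}>\tau\}$. Outside this set both positions are at most $N$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}[Proof of part (a)]
Suppose that $2T\le1/(K\eps)^2$, and run the algorithm on the random base game. Let $Y$ consist of both players' chain coordinates in all atoms of the output, and let $\eta=K\eps$. Then $\PP(\mathsf X)=\PP(\mathsf Y)=0$. By Lemmas \ref{lem:exposed} and \ref{lem:hide}, the output fails to be an equilibrium with probability at least $0.9$. The same is therefore true for some fixed $\iota$.
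\end{proof}

In the other two parts, we give the players additional variables $z,z'$ in a convex set $\mathcal Z$, and use the losses
\begin{equation}\label{eq:aug}
\ell(x,y)-\langle z,r_1(y)\rangle\qquad\text{and}\qquad\ell(y,x)-\langle z',r_2(x)\rangle.
\end{equation}
They are still convex in each player's own action. A deviation that leaves the player's new variable unchanged does not affect its new term. Hence the marginal of an equilibrium of \eqref{eq:aug} is an equilibrium of the base game. From now on, $Y$ consists of both players' chain coordinates in all \emph{queries}, so $|Y|\le2T$.

\begin{proof}[Proof of part (b)]
Let $\eta=K\eps$ and $\mathcal Z=[-1,1]$, and suppose that $2T\le1/(K\eps)^2$. Run the algorithm with $r_1=r_2=0$. By Lemma \ref{lem:hide}, we can fix $\iota$ so that its output $\sigma$ is unfinished.

Mollify $\min\{\eta,(\dist(\cdot,Y)-\eta)_+\}$ with a kernel of radius $\eta/2$. The resulting function $r:\R^N\to[0,\eta]$ is smooth and $1$-Lipschitz. It vanishes near $Y$ and equals $\eta$ at distance at least $3\eta$ from $Y$. Choose signs $s_1,s_2$ such that
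\[
s_1\E_\sigma[z\,r(y)]\le0,\qquad s_2\E_\sigma[z'r(x)]\le0,
\]
and put $r_i=s_ir$. No oracle answer changes, so the algorithm still outputs $\sigma$.

Suppose that $\sigma$ is an equilibrium of this game. By Lemma \ref{lem:exposed} and symmetry, we may assume $\PP(\mathsf Y)\ge1/4$. Then $\E_\sigma r(y)\ge\eta/4$. The deviation $z\mapsto z+\rho(s_1-z)$ belongs to $\mathcal S_\rho$ and gains
\[
\rho\,\E_\sigma[(1-s_1z)\,r(y)]\ge\rho\eta/4>\eps,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of part (c)]
Let $\eta=(K'\eps)^{2/3}$, where $K'=\tO(1)$ will be chosen at the end. For small $\eps$, we have $K\eps\le\eta\le1/K$ and $\tau\le\gamma/4$. Suppose that $2T\le1/(K\eps\eta)$.

\medskip\noindent\emph{The random game.}
A \emph{cell} is a pair $(u,i)\in[N]\times\mathbb Z$ with $\gamma\le|i|\eta\le3$. There are at most $6/\eta$ cells for each $u$. Let $\omega$ be a uniformly random injection from the cells to $[d]$, independent of $\iota$. Let $b(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $b(t)=0$ elsewhere, so that $\sum_{i\in\mathbb Z}b(t-i)=1$. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis, put
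\[
r_1=r_2=r,\qquad r(y)=\eta\sum_{\text{cells }(u,i)}b(y_u/\eta-i)\,\mathbf e_{\omega(u,i)}.
\]
This map is continuously differentiable and $3$-Lipschitz. Only coordinates with $|y_u|\ge\gamma/2$ contribute, so $\|r(y)\|_1\le\eta A$ on $B_R$, where $A=4R^2/\gamma^2$. Let
\[
B=96AD,\qquad\mathcal Z=\big\{z\in[0,\sqrt\eta]^d:\|z\|_1\le B/\sqrt\eta\big\}.
\]
Then $\|z\|^2\le B$ on $\mathcal Z$, and all constants of the game \eqref{eq:aug} are $\tO(1)$.

\medskip\noindent\emph{What the algorithm does not know.}
Call a cell $(u,i)$ \emph{seen} if $|\hat y_u-i\eta|\le2\eta$ for some $\hat y\in Y$, and \emph{fresh} otherwise. Let $z_{\rm f}$ be the orthogonal projection of $z$ onto the coordinates labeled by fresh cells.

Repeat the simulation of Lemma \ref{lem:hide}, also deleting from $\mathcal G_t$ the cells with $u\ge t$. A good query sees none of the deleted cells. The answer to a query involves $\omega$ only at cells that the query sees. We may therefore draw each label when its cell is first seen, and draw the fresh labels after the output. If $N_c\le6N/\eta$ is the number of cells, the expectation of $\E_\sigma\|z_{\rm f}\|^2$ in the simulation is at most $BN_c/(d-N_c)$. The same holds for $z'$. For $d$ a large enough polynomial in $1/\eps$, Markov's inequality shows that, with probability at least $0.8$,
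\begin{equation}\label{eq:good}
\sigma\text{ is unfinished},\qquad\E_\sigma\|z_{\rm f}\|\le\eps,\qquad\E_\sigma\|z'_{\rm f}\|\le\eps.
\end{equation}
Suppose that \eqref{eq:good} holds and that $\sigma$ is an equilibrium. By Lemma \ref{lem:exposed} and symmetry, we may assume $\PP(\mathsf Y)\ge1/4$.

\medskip\noindent\emph{The deviation.}
With the cutoff $\chi$ from Lemma \ref{lem:test}, define
\[
\zeta_j=\sqrt\eta\sum_{\substack{(u,i)\text{ fresh}\\ j\in I_u}}\mathbf e_{\omega(u,i)},\qquad\zeta(x)=\chi(x)\sum_j\pi_j(x)\,\zeta_j.
\]
Each $\zeta_j$ has at most $6D/\eta$ nonzero entries. Hence
\[
\|\zeta_j\|\le\sqrt{6D},\qquad\zeta(x)\in[0,\sqrt\eta]^d,\qquad\|\zeta(x)\|_1\le6D/\sqrt\eta.
\]
By Lemma \ref{lem:smooth}, the map $\zeta$, its derivative, and the Lipschitz constant of its derivative are all $\tO(1)$. Let $\chi_1(z)$ be a smooth radial cutoff equal to $1$ for $\|z\|\le2\sqrt B$ and to $0$ for $\|z\|\ge3\sqrt B$. Consider the potential
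\[
h(x,w,z)=\lambda\Big(\chi_1(z)\langle\zeta(x),z\rangle-\frac12\|z_{\rm f}\|^2-\frac1{32A}\|z-z_{\rm f}\|^2\Big)-\frac\rho2\|w\|^2.
\]
There is $\lambda=\widetilde\Omega(1)$, at most $1$ and independent of $\eta$, for which $\nabla h$ is globally $\rho$-Lipschitz and $\|\nabla_xh\|\le\rho$. On the action set, the associated map is
\[
x^+=x+\nabla_xh,\qquad w^+=(1-\rho)w,\qquad z^+=z+\lambda(\zeta(x)-z_{\rm f})-\frac\lambda{16A}(z-z_{\rm f}).
\]
The pair $(x^+,w^+)$ is feasible by \eqref{eq:feasible}, since $\nabla_xh=0$ for $\|x\|\ge R/2$. Every entry of $z^+$ lies in $[0,\sqrt\eta]$, and
\[
\|z^+\|_1\le\Big(1-\frac\lambda{16A}\Big)\frac B{\sqrt\eta}+\frac{6\lambda D}{\sqrt\eta}=\frac B{\sqrt\eta}.
\]
So the map belongs to $\mathcal S_\rho$.

\medskip\noindent\emph{Its gain.}
Since $\langle\zeta(x),z\rangle=\langle\zeta(x),z_{\rm f}\rangle$, we have $\|x^+-x\|=\tO(\|z_{\rm f}\|)$. By \eqref{eq:good}, the expected change in the base loss is $\tO(\eps)$. The gain in the new term is
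\[
\langle r(y),z^+-z\rangle\ge\lambda\langle r(y),\zeta(x)\rangle-\lambda\eta A\|z_{\rm f}\|-\frac{\lambda\eta^{3/2}}{16}.
\]
If $y$ is exposed at $u$, then every integer $i$ with $b(y_u/\eta-i)>0$ gives a fresh cell $(u,i)$. These values of $b$ sum to $1$. Using the tail bound of Lemma \ref{lem:test}, we obtain
\[
\E_\sigma\langle r(y),\zeta(x)\rangle\ge\eta^{3/2}\,\PP\big(\mathsf Y\text{ and }\|x\|\le2R_0\big)\ge\frac3{16}\eta^{3/2}.
\]
The total expected gain is therefore at least
\[
\frac{\lambda\eta^{3/2}}8-\tO(\eps)=\frac{\lambda K'\eps}8-\tO(\eps).
\]
Neither $\lambda$ nor the hidden factor depends on $K'$. A suitable $K'=\tO(1)$ makes the gain exceed $\eps$, which is a contradiction.

Thus the algorithm fails with probability at least $0.8$ on the random game, and hence on some fixed game. A successful algorithm must have $2T>1/(K\eps\eta)=\widetilde\Omega(\eps^{-5/3})$.
\end{proof}

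\end{document}
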